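# A normal form for the objective value and the risk of the scenario approach via algebraic shifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the joint distribution of the objective value and the violation probability (risk) of a convex scenario program with $d$ decision variables. We show that the value is always distributed as $\psi(U_1,U_d)$, where $U_1$ and $U_d$ are the first and the $d$-th order statistics of $N$ uniform variables and $N$ is the number of samples. The function $\psi$ is monotone, essentially unique and independent of $N$. In the same coupling the risk is at most $U_d$, with equality for fully supported programs. Conversely, every bounded nonincreasing $\psi$ is approached by linear programs in $d$ variables. It follows that the classical risk bound remains valid conditionally on the value being near-optimal, and we find the tight form of this statement. We also give a conditional version of the complexity-based risk bound, which needs no convexity, and work out an example.

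## I. Introduction

The scenario approach replaces the infinitely many constraints of a robust optimization problem by $N$ randomly drawn ones [1]. Two random numbers describe the quality of the outcome. One is the risk, that is, the probability that the solution violates a new constraint. The other is the objective value, which underestimates the robust optimum.

The risk is well understood. For convex programs it is dominated by a beta variable, with equality for fully supported programs [2], [3]. It can also be bounded through the observed complexity [4], [5], and the exact worst case of such certificates was recently found by Calafiore [6]. The joint law of the risks of all empirical costs of a min-max program is given in [7]. On the negative side, no useful distribution-free bound holds conditionally on the complexity [8].

For the objective value, the literature offers bounds on its marginal distribution. It is compared with chance-constrained values in [3], and with the robust value in [9]. Wang and Jungers [10], [11] introduced its tail probability and showed that estimating this tail through the risk is conservative. These works do not say which distributions the value can have, or how it depends on the risk.

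Our starting point is the example that closes [10]. There, the risk is a sum of two uniform spacings, and the value is a decreasing function of the same spacings. This looks like an accident of a problem whose constraints are indexed by a circle. We ask how much of it holds for an arbitrary convex program, and find that essentially all of it does.

The paper makes three contributions.

1. Every convex program has a monotone *profile* $\psi$ of two variables that gives the law of its value for all $N\ge d$. For fully supported programs it gives the joint law of value and risk (Theorem 2).
2. Monotonicity is the only restriction on profiles, up to limits (Theorem 3).
3. Risk bounds survive conditioning on a high objective value. We obtain the tight joint bound (Theorem 4), the effect of selecting among several runs by their value (Corollary 1), and a conditional strengthening of the bound of [6] for scenario programs (Theorem 5).

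The tools come from combinatorial geometry. Kalai [12], [13] proved Eckhoff's conjectured description of the numbers of intersecting subfamilies of a finite family of convex sets, introducing algebraic shifting for this purpose. In our terms, his theorem concerns the value alone, at one level, for finitely many constraints. It is the closest earlier result that we know of. Our inequality (7) is a continuous form of Macaulay's inequalities for $h$-vectors (see [14]), and continuous $h$-vectors of random point sets appear in [15]. The determinant argument in Lemma 2 is that of the skew two-families theorem [16], [17]. What we add is a coupling that treats all levels and the risk together, its reduction to two variables, the converse for entire profiles, and the conditional bounds.

Section II recalls the setting. Section III proves the normal form and its converse. Section IV derives the risk bounds, and Section V returns to the example of [10].

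**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. A $d$-element subset of $[n]$, or $d$-set, is identified with the increasing vector of its elements. Vectors are compared componentwise, and monotonicity refers to this order. The order statistics of $N$ independent uniform variables on $(0,1)$ are $U_1<\dots<U_N$. Probabilities over samples are written $\Pr$.

## II. Preliminaries

Let $d\ge2$, $X\subseteq\mathbb R^d$, and let $\mathbb P$ be a Borel probability measure on a metric space $\Delta$. The robust program is
$$J^\star:=\min_{x\in X}c^\top x\quad\text{s.t. } f(x,\delta)\le0,\ \forall\delta\in\Delta. \tag{1}$$
We work under the basic hypotheses of [10].

**Assumption 1.** $X$ is compact and $f:X\times\Delta\to\mathbb R$ is lower semi-continuous (l.s.c.).

**Assumption 2.** Problem (1) is feasible.

**Assumption 3.** $X$ is convex and each $f(\cdot,\delta)$ is convex.

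Given independent samples $\delta_1,\dots,\delta_N$ from $\mathbb P$, the scenario program is
$$g_N:=\min_{x\in X}c^\top x\quad\text{s.t. } f(x,\delta_i)\le0,\ i\in[N]. \tag{2}$$
We order $X$ by cost, then by Euclidean norm, then lexicographically, and let $x_N$ be the least feasible point. Under Assumption 3 it is the optimizer of least norm. Both $g_N$ and $x_N$ are measurable, by repeated use of [18, Theorem 14.37].

The risk is $V_N:=V(x_N)$, where $V(x):=\mathbb P\{\delta:f(x,\delta)>0\}$. By Fatou's lemma $V$ is l.s.c., so the chance-constrained value
$$J_{cc}(\epsilon):=\min\{c^\top x:x\in X,\ V(x)\le\epsilon\}$$
is attained. The program is *fully supported* if, for every $N\ge d$, almost surely exactly $d$ of the samples have the property that their removal changes $x_N$.

**Theorem 1** ([2, Theorem 1]). *Suppose that the scenario programs are convex, with unique optimizers and feasible sets of nonempty interior. For $N\ge d$,*
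$$\Pr\{V_N>\epsilon\}\le\Phi_c(\epsilon;d,N):=\sum_{i=0}^{d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i},$$
*with equality for fully supported programs.*

Note that $\Phi_c(\epsilon;d,N)=\Pr\{U_d>\epsilon\}$. Our proofs do not use Theorem 1, and they need no interior or non-degeneracy condition.

For $N\ge d$, the tail probability of [10] is
$$p_N(\alpha):=\Pr\{g_N\ge J^\star-\alpha\}.$$
It is bounded from below in [9]–[11] under Slater, Lipschitz and regularity conditions. We impose none of these, and describe the possible laws instead.

## III. A normal form for the objective value

We first treat a finite population of constraints. We then let its size grow, and finally remove all but two order statistics.

### A. Finite populations

Let $X$ be compact and convex, and let $K_1,\dots,K_n\subseteq X$, with $n>d$, be closed convex sets with a common point. For $S\subseteq[n]$, let $J(S)$ be the minimum of $c^\top x$ over $X\cap\bigcap_{j\in S}K_j$, and let $x(S)$ be the optimizer of least norm. Put $\nu(S):=|\{j:x(S)\notin K_j\}|$ and $R:=\binom nd$.

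**Lemma 1.** *For every $\eta>0$ there are an enumeration $B_1,\dots,B_R$ of the $d$-sets, numbers $y_1\ge\dots\ge y_R$, and sets $W_r\subseteq[n]\setminus B_r$ such that:*

*(a) every $S$ with $|S|\ge d$ satisfies $B_r\subseteq S\subseteq[n]\setminus W_r$ for exactly one index $r=r(S)$;*

*(b) $B_q\cap W_r\ne\emptyset$ whenever $q<r$;*

*(c) $|J(S)-y_{r(S)}|\le\eta$ and $\nu(S)\le|W_{r(S)}|$ whenever $|S|\ge d$.*

Proof: We remove degeneracy by a perturbation, in the spirit of the heating argument of [2]. Replace the objective by $F(x)=c^\top x+\tau\|x\|^2$ with $\tau>0$, and replace $K_j$ by
$$K_j'=\{x\in X:\operatorname{dist}(x,K_j)\le\theta_j\}.$$
Let $J'(S)$ and $x'(S)$ be the new value and the new, unique, optimizer.

By compactness, as $\theta\to0$ the point $x'(S)$ tends to the minimizer of $F$ under the original constraints. That minimizer has norm at most $\|x(S)\|$, so it tends to $x(S)$ as $\tau\to0$. We can therefore fix $\tau$, and then $\theta_0$, so that for all $\theta\in(0,\theta_0)^n$, all $S$ and all $j$,
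$$|J'(S)-J(S)|\le\eta,\qquad x(S)\notin K_j\ \Rightarrow\ x'(S)\notin K_j'. \tag{3}$$

On this box $J'(S)$ is convex in $\theta$, hence continuous. By uniqueness and compactness, $x'(S)$ is continuous too. It does not depend on $\theta_j$ when $j\notin S$. By Fubini's theorem we can thus fix $\theta$ so that $\operatorname{dist}(x'(S),K_j)\ne\theta_j$ whenever $j\notin S$. Define
$$A(S)=\{j:\operatorname{dist}(x'(S),K_j)=\theta_j\}\subseteq S,\qquad D(S)=\{j:x'(S)\notin K_j'\}.$$
We claim that
$$x'(S')=x'(S)\iff A(S)\subseteq S'\subseteq[n]\setminus D(S). \tag{4}$$
The forward implication holds because $A(S)$ and $D(S)$ depend only on the point $x'(S)$. For the reverse, $x'(S)$ is a local, hence global, minimizer under the constraints in $A(S)$ alone, and it is feasible for $S'$.

The sets $K_j'$, $j\in S$, and the convex set $\{x\in X:F(x)<J'(S)\}$ have no common point. By Helly's theorem, at most $d+1$ of them already have none. The last set must be among these, since the $K_j'$ have a common point. Hence some $S'\subseteq S$ with $|S'|\le d$ has $x'(S')=x'(S)$, and (4) gives $|A(S)|\le d$.

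For a $d$-set $B$, put $m(B)=\max(B\setminus A(B))$, with $\max\emptyset=0$, and
$$W(B)=D(B)\cup\{j\notin B:j<m(B)\}.$$
Enumerate the $d$-sets by decreasing $J'$, and in case of ties by increasing $m$. Set $y_r=J'(B_r)$ and $W_r=W(B_r)$.

By (4), $B\subseteq S\subseteq[n]\setminus W(B)$ holds exactly when $B$ consists of $A(S)$ and the $d-|A(S)|$ smallest elements of $S\setminus A(S)$. In that case $x'(B)=x'(S)$. This proves (a), and (c) follows from (3).

For (b), suppose that $q<r$ and $B_q\cap W_r=\emptyset$. Then $x'(B_r)$ is feasible for $B_q$, and $y_q\ge y_r$ forces $x'(B_q)=x'(B_r)$. So $A(B_q)=A(B_r)$ and $m(B_q)\le m(B_r)$. Any $j\in B_q\setminus B_r$ then satisfies $j<m(B_r)$, and so lies in $W_r$. This is a contradiction. $\Box$

The next lemma exchanges this structure for one in which every sample is governed by its $d$ smallest elements.

**Lemma 2.** *In the setting of Lemma 1, there is a second enumeration $C_1,\dots,C_R$ of the $d$-sets such that (i) $C_q\le C_r$ implies $q\le r$, and (ii) $\max C_r=d+|W_r|$.*

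Proof: We use Kalai's exterior shifting [12]. Let $G$ be a real $n\times n$ matrix with entries algebraically independent over $\mathbb Q$. Let $H$ be the invertible $R\times R$ matrix of its $d\times d$ minors. Order the rows of $H$ as $B_1,\dots,B_R$, and the columns $C$ by increasing $w(C)=\sum_{i\in C}2^i$.

Call $C$ an *$r$-pivot* if, in the first $r$ rows, column $C$ is not a linear combination of earlier columns. There are exactly $r$ such sets, and every $(r-1)$-pivot is an $r$-pivot. Let $C_r$ be the $r$-pivot that is not an $(r-1)$-pivot.

(i) Suppose that $C$ is not an $r$-pivot, that $i\in C$, and that $i+1\in[n]\setminus C$. Let $\sigma$ exchange $i$ and $i+1$. Minors of $H$ are integer polynomials in the entries of $G$, so the pivots do not depend on the choice of $G$.

Apply this to $G$ with columns $i$ and $i+1$ exchanged. We find that, in the first $r$ rows of $H$, column $\sigma C$ is a combination of the columns $\sigma C'$ with $w(C')<w(C)$. For these,
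$$w(\sigma C')\le w(C')+2^i<w(C)+2^i=w(\sigma C).$$
Hence $\sigma C$ is not an $r$-pivot. Such moves generate the componentwise order. So $\{C_1,\dots,C_r\}$ is closed downwards, which is (i).

(ii) Let $\ell=d+|W_r|$. For a $d$-set $B$, take the first $\ell$ columns of $G$, and stack the rows indexed by $B$ on the rows indexed by $W_r$. By Laplace expansion, the determinant of this matrix is
$$\sum_{C\subseteq[\ell]}\lambda_CH_{B,C},$$
with coefficients $\lambda_C$ that do not depend on $B$. For $B=B_q$ with $q<r$ it vanishes, because (b) gives a repeated row. For $B=B_r$ it is a minor of $G$ up to sign, and so is nonzero.

Thus row $r$ raises the rank of the block of columns $C\subseteq[\ell]$. These columns come first, so their rank is the number of pivots among them. Therefore $\max C_r\le d+|W_r|$.

Finally, count the $(d+1)$-element subsets of $[n]$, once by (a) and once by their $d$ smallest elements:
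$$\sum_r(n-d-|W_r|)=\binom n{d+1}=\sum_r(n-\max C_r).$$
All the inequalities are therefore equalities. $\Box$

### B. Passing to the limit

A *coupling* below is a joint distribution in which $(g_N,V_N)$ and the order statistics each keep their own law. We use the fact that a monotone function of several variables is continuous almost everywhere. Indeed, each line parallel to $(1,\dots,1)$ contains at most countably many of its discontinuities.

**Lemma 3.** *Under Assumptions 1–3, there is a bounded nonincreasing Borel function $\Psi$ on $(0,1)^d$ such that, for every $N\ge d$, some coupling satisfies $g_N=\Psi(U_1,\dots,U_d)$ and $V_N\le U_d$ almost surely.*

Proof: Draw an infinite sample and put $K_j=\{x\in X:f(x,\delta_j)\le0\}$. With the sample held fixed, let $\mu_{n,N}$ be the law of $(J(S),\nu(S)/n)$ for a uniformly chosen $N$-element subset $S$ of the population $[n]$.

Given the samples indexed by $S$, the count $\nu(S)$ is binomial with parameters $n-N$ and $V(x(S))$. Hence
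$$\mathbb E\,|\nu(S)/n-V(x(S))|\le N/n+n^{-1/2}.$$
For a polynomial $h$, the average of $h(J(S),V(x(S)))$ over $S$ is a bounded U-statistic. It follows that $\int h\,d\mu_{n,N}\to\mathbb E\,h(g_N,V_N)$ in $L^1$.

All these laws live on one compact set, so countably many $h$ determine weak convergence. We can therefore fix a subsequence of $n$, and a realization of the sample, along which $\mu_{n,N}$ converges weakly to the law of $(g_N,V_N)$ for every $N\ge d$.

Apply Lemmas 1 and 2 with $\eta=1/n$, and define
$$\Psi_n(u)=\max\big(\{y_r:C_r\ge nu\}\cup\{y_R\}\big),\qquad u\in[0,1]^d.$$
These functions are nonincreasing and uniformly bounded. By Lemma 2(i), $\Psi_n(C_r/n)=y_r$.

Along a further subsequence, $\Psi_n$ converges at every rational point of $(0,1)^d$. Let $\Psi(u)$ be the supremum of these limits over the rational points that exceed $u$ in every coordinate. Then $\Psi$ is nonincreasing and l.s.c. Squeezing between rational points shows that $\Psi_n(u_n)\to\Psi(u)$ whenever $u_n\to u$ and $\Psi$ is continuous at $u$.

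Now fix $N\ge d$. By Lemma 1(a) and Lemma 2(ii), the number of $N$-element sets $S$ with $r(S)=r$ is
$$\binom{n-d-|W_r|}{N-d}=\binom{n-\max C_r}{N-d}.$$
This is also the number of such sets whose $d$ smallest elements form $C_r$. Hence $C_{r(S)}/n$ converges in law to $(U_1,\dots,U_d)$. Lemma 1(c) gives
$$|J(S)-\Psi_n(C_{r(S)}/n)|\le1/n,\qquad\nu(S)\le\max C_{r(S)}.$$
Take a weakly convergent subsequence of the triples $(J(S),\nu(S)/n,C_{r(S)}/n)$, and realize it almost surely by Skorokhod's theorem. Since $(U_1,\dots,U_d)$ has a density, it is almost surely a continuity point of $\Psi$. The limit is the required coupling. $\Box$

### C. Reduction to two order statistics

**Definition 1.** A *profile* is a bounded nonincreasing Borel function $\psi$ on the triangle $T=\{(u,v):0<u<v<1\}$.

Let $\Sigma=\{z\in\mathbb R^{d-1}:0<z_1<\dots<z_{d-1}<1\}$. Given $U_d=v$, the vector $(U_1,\dots,U_{d-1})$ is uniform on $v\Sigma$, whatever $N$ is. For a profile $\psi$, the set $\{u:\psi(u,v)\le y\}$ is empty or an interval ending at $v$. If $\rho_y(v)$ denotes its length, then
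$$\Pr\{\psi(U_1,U_d)\le y\mid U_d=v\}=(\rho_y(v)/v)^{d-1}. \tag{5}$$
Integrating against the density of $U_d$ gives
$$\Pr\{\psi(U_1,U_d)\le y\}=d\binom Nd\int_0^1\rho_y(v)^{d-1}(1-v)^{N-d}\,dv. \tag{6}$$

**Lemma 4.** *Let $\Psi$ be a bounded nonincreasing Borel function on $(0,1)^d$. There is a profile $\psi$, right-continuous in $u$, such that $(\psi(U_1,U_d),U_d)$ and $(\Psi(U_1,\dots,U_d),U_d)$ have the same law for every $N\ge d$.*

Proof: Define
$$Q_y(v)=\{z\in v\Sigma:\Psi(z,v)\le y\},\qquad\rho_y(v)=\left(\frac{\operatorname{vol}Q_y(v)}{\operatorname{vol}\Sigma}\right)^{1/(d-1)}\in[0,v].$$
For $v<v'<1$, monotonicity of $\Psi$ gives $Q_y(v)+(v'-v)\Sigma\subseteq Q_y(v')$. The Brunn–Minkowski inequality then yields
$$\rho_y(v)>0\ \Rightarrow\ \rho_y(v')\ge\rho_y(v)+v'-v. \tag{7}$$

Put $\psi(u,v)=\inf\{y:\rho_y(v)\ge v-u\}$, which lies between the bounds of $\Psi$. Since $\rho_y(v)$ is nondecreasing and right-continuous in $y$,
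$$\psi(u,v)\le y\iff\rho_y(v)\ge v-u.$$
Thus $\psi$ is Borel, and it is nonincreasing and right-continuous in $u$. By (7) it is nonincreasing in $v$.

The set $\{u:\psi(u,v)\le y\}$ has length $\rho_y(v)$. The right side of (5) is therefore $\operatorname{vol}Q_y(v)/\operatorname{vol}(v\Sigma)$, which equals $\Pr\{\Psi(U_1,\dots,U_d)\le y\mid U_d=v\}$. $\Box$

We can now state the normal form.

**Theorem 2.** *Suppose Assumptions 1–3 hold. There is a profile $\psi$ with the following properties.*

*(i) For every $N\ge d$ there is a coupling in which, almost surely,*
$$g_N=\psi(U_1,U_d),\qquad V_N\le U_d. \tag{8}$$

*(ii) If the program is fully supported, then $V_N=U_d$ in this coupling.*

*(iii) $J_{cc}(v)\le\psi(u,v)\le J_{cc}(u)$ for all $(u,v)\in T$.*

*(iv) Any profile that reproduces the law of $g_N$ for all $N\ge d$ equals $\psi$ almost everywhere.*

Proof: (i) Take $\Psi$ from Lemma 3 and $\psi$ from Lemma 4. In the coupling of Lemma 3, the pair $(g_N,U_d)$ has the law of $(\psi(U_1,U_d),U_d)$. Redraw $U_1$ from its conditional law given the latter pair.

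(ii) Removing $\delta_{N+1}$ changes $x_{N+1}$ exactly when $x_N$ violates $\delta_{N+1}$. By exchangeability, $\mathbb EV_N=d/(N+1)=\mathbb EU_d$. Together with $V_N\le U_d$, this gives equality.

(iii) For $t>0$, the event $\{U_1\ge u,\ v\le U_d\le v+t\}$ has positive probability. By (8), some $x\in X$ therefore has $c^\top x\le\psi(u,v)$ and $V(x)\le v+t$. Let $t\to0$. Compactness of $X$ and lower semi-continuity of $V$ give the first inequality.

Suppose that $\psi(u,v)>J_{cc}(u)$. By right-continuity, $\psi(u',v)>J_{cc}(u)$ for some $u'\in(u,v)$. Hence $g_N>J_{cc}(u)$ whenever $U_d\le u'$. On the other hand, a point attaining $J_{cc}(u)$ is feasible for (2) with probability at least $(1-u)^N$. Thus
$$(1-u)^N\le\Phi_c(u';d,N)\le dN^d(1-u')^{N-d},$$
which is false for large $N$.

(iv) Let $\rho_y$ and $\rho'_y$ belong to two such profiles. By (6), $\rho_y^{d-1}-(\rho_y')^{d-1}$ is orthogonal to all polynomials, so it vanishes almost everywhere. The two profiles then have the same sublevel sets, up to null sets, at every rational level $y$. $\Box$

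**Remark 1.** Part (iii) gives $J_{cc}(U_d)\le g_N\le J_{cc}(U_1)$, a pathwise form of the comparison with chance-constrained values in [3, Section 6]. The two-step method of [9] uses only the lower end of this interval. The loss in this step, pointed out in [10], is exactly $\psi(u,v)-J_{cc}(v)$.

**Remark 2.** For a fully supported program, (5) is the conditional distribution function of $g_N$ given $V_N=v$. By (7) and $\rho_y(v)\le v$, it is nondecreasing in $v$. A riskier solution is thus always stochastically cheaper.

### D. Every profile occurs in the limit

**Theorem 3.** *For every profile $\psi$ there is a sequence of robust linear programs in $d$ variables, satisfying Assumptions 1–3, along which $(g_N,V_N)$ converges in law to $(\psi(U_1,U_d),U_d)$ for every $N\ge d$.*

Each scenario of these programs imposes finitely many linear inequalities. Their widely separated scales are in the spirit of the stretched grid of [19].

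Proof: After an affine change of the objective variable, we may assume $0\le\psi\le1$. Fix $n>d$, and let $\mathbb P$ be uniform on $\Delta=[n]$. For a $d$-set $B=(b_1,\dots,b_d)$, put
$$h(B)=\psi\Big(\frac{b_1}{n+1},\frac{b_d}{n+1}\Big)+\frac1{n^2}\sum_{k=1}^d(n-b_k)\in[0,2].$$
If $B'\le B$ and $B'\ne B$, then $h(B')\ge h(B)+n^{-2}$. Set
$$\eta=2^{-d}n^{-2},\qquad L=2/\eta,\qquad t_j=L^{-2^{n-j}},\qquad\xi^B_k=t_{b_k}t_{b_{k+1}}\cdots t_{b_{d-1}}\quad(k<d).$$
Note that $t_{j-1}\le t_j/4$.

We minimize $z$ over $(\xi_1,\dots,\xi_{d-1},z)\in[0,1]^{d-1}\times[0,2]$. With the conventions $\xi_0=0$ and $\xi_d=1$, scenario $j$ imposes
$$\xi_k\le\xi_{k-1}/t_j+t_j\xi_{k+1}\quad\text{for all }k\in[d-1], \tag{9}$$
$$z\ge h(B')-\eta\sum_{k<d}\xi_k/\xi_k^{B'}\quad\text{for all $d$-sets $B'$ with }b'_d=j. \tag{10}$$
The point $(0,\dots,0,2)$ satisfies all scenarios. Let $S\subseteq[n]$ have at least $d$ elements, and let $B$ consist of the $d$ smallest. We claim that
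$$h(B)-n^{-2}<J(S)\le h(B). \tag{11}$$

For the lower bound, take a feasible point. We show by induction that $\xi_k\le2t_{b_k}\xi_{k+1}$. For $k=1$ this follows from (9) with $j=b_1$. For $k>1$, the induction hypothesis and (9) with $j=b_k$ give $\xi_k\le\xi_k/2+t_{b_k}\xi_{k+1}$. Hence $\xi_k\le2^{d-k}\xi^B_k$, and (10) with $B'=B$ gives $z>h(B)-2^d\eta$.

For the upper bound, we check that $(\xi^B,h(B))$ satisfies every $j\in S$. After division by $\xi^B_k$, inequality (9) reads
$$1\le t_{b_{k-1}}/t_j+t_j/t_{b_k},$$
with the first term absent for $k=1$. It holds because either $j\ge b_k$, or $k>1$ and $j\le b_{k-1}$. For (10) there are two cases.

- Suppose that $b_k\le b'_k$ for all $k<d$. Then $j>b_{d-1}$, so $j\ge b_d$ because $j\in S$. Thus $B\le B'$ and $h(B)\ge h(B')$.
- Suppose that $b'_k<b_k$ for some $k<d$. Then $\xi_k^{B'}\le t_{b_k-1}$, while $\xi_k^B\ge\prod_{i=b_k}^nt_i=Lt_{b_k-1}$. The right side of (10) is at most $2-\eta L=0$.

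This proves (11). It follows from (11) that adding any $j<b_d$ with $j\notin B$ strictly raises the value. Every optimizer for $S$ thus violates at least $b_d-d$ scenarios.

Realize the samples as $\lceil nU_1\rceil,\dots,\lceil nU_N\rceil$. Almost surely they are distinct for large $n$, and $\psi$ is continuous at $(U_1,U_d)$. So, as $n\to\infty$, we have $g_N\to\psi(U_1,U_d)$ and $\liminf V_N\ge U_d$ almost surely. Theorem 2 gives $\mathbb EV_N\le\mathbb EU_d$, and therefore $V_N\to U_d$ in $L^1$. $\Box$

Convex programs in $d$ variables and profiles thus generate the same sequences of value distributions, up to weak limits.

## IV. Risk bounds given the objective value

Adding a sample can raise the risk, so correlation inequalities for monotone functions do not apply to $(g_N,V_N)$. In the normal form, however, the value and the bound on the risk are monotone functions of the same two variables.

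### A. A tight joint bound

For $p\in[0,1]$, put $u_p=1-(1-p)^{1/N}$ and
$$\Gamma(p,\epsilon):=\Pr\{U_1\le u_p,\ U_d>\epsilon\}.$$
Given $U_1>u_p$, the $N$ points are uniform on $(u_p,1)$. For $p<1$ this gives
$$\Gamma(p,\epsilon)=\Phi_c(\epsilon;d,N)-(1-p)\,\Phi_c\Big(\frac{(\epsilon-u_p)_+}{1-u_p};d,N\Big). \tag{12}$$

**Theorem 4.** *Suppose Assumptions 1–3 hold. For all $N\ge d$, $\alpha\ge0$ and $\epsilon\in(0,1)$,*
$$\Pr\{g_N\ge J^\star-\alpha,\ V_N>\epsilon\}\le\Gamma(p_N(\alpha),\epsilon)\le p_N(\alpha)\,\Phi_c(\epsilon;d,N). \tag{13}$$
*The first bound is tight: for every $p\in(0,1)$ there are programs and levels $\alpha$ for which $p_N(\alpha)$ and the left side are arbitrarily close to $p$ and $\Gamma(p,\epsilon)$.*

Proof: Write $p=p_N(\alpha)$, and give $T$ the law of $(U_1,U_d)$. The sets
$$D=\{(u,v):\psi(u,v)\ge J^\star-\alpha\},\qquad E=\{(u,v):u\le u_p\}$$
both have probability $p$. Hence $D\setminus E$ and $E\setminus D$ have equal probability.

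Let $(u,v)\in D\setminus E$ and $(u',v')\in E\setminus D$. Then $u'<u$. Since $D$ is closed downwards, we must have $v'>v$. So if $D\setminus E$ meets $\{v>\epsilon\}$, then all of $E\setminus D$ lies in $\{v>\epsilon\}$. In either case,
$$\Pr(D\cap\{v>\epsilon\})\le\Pr(E\cap\{v>\epsilon\})=\Gamma(p,\epsilon).$$
With (8), this is the first inequality.

The second is trivial for $p=1$. Otherwise it follows from (12), because $(\epsilon-u_p)_+/(1-u_p)\le\epsilon$ and $\Phi_c$ is decreasing. For tightness, apply Theorem 3 to $\psi(u,v)=-u$ and take $J^\star-\alpha=-u_p$. $\Box$

**Remark 3.** By (13), the bound of Theorem 1 holds conditionally on $g_N\ge J^\star-\alpha$, however unlikely this event is. As $p\to0$, the tight conditional bound $\Gamma(p,\epsilon)/p$ tends to $\Phi_c(\epsilon;d-1,N-1)$. In the worst case, extreme near-optimality is therefore worth exactly one decision variable. No such guarantee holds conditionally on a low value, as Theorem 3 with $\psi(u,v)=-v$ shows.

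### B. Selecting among several runs

Suppose that (2) is solved for $M\ge2$ independent samples of size $N\ge d$. Keeping the run of largest value is random search for the max-min problem of [10]. Keeping the run of smallest value is what a user seeking a cheap design might do.

Let $Y\sim\mathrm{Beta}(N-d+1,d-1)$ and $Y_1,\dots,Y_M\sim\mathrm{Beta}(N,1)$ be independent.

**Corollary 1.** *Suppose Assumptions 1–3 hold, and let $\epsilon\in(0,1)$.*

*(i) The probability that a single run has the largest value and that its risk exceeds $\epsilon$ is at most $\Pr\{1-Y\max_iY_i>\epsilon\}$. This bound is tight.*

*(ii) If the program is fully supported and $g_N$ has no atoms, the run of smallest value has risk above $\epsilon$ with probability at least $\Pr\{1-Y\min_iY_i>\epsilon\}$.*

Proof: Let $\bar F(y)=\Pr\{g_N>y\}$, and let $g^1,\dots,g^M$ be the values of the runs. The proof of Theorem 4, with $D=\{\psi>y\}$, gives
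$$\Pr\{g_N>y,\ V_N>\epsilon\}\le\Gamma(\bar F(y),\epsilon).$$

(i) Conditioning on all runs but one bounds the probability by
$$M\,\mathbb E\,\Gamma\big(\min_{i\ge2}\bar F(g^i),\epsilon\big).$$
Each $\bar F(g^i)$ is stochastically dominated by a uniform variable, and $\Gamma$ is nondecreasing in $p$. So we may replace the $\bar F(g^i)$ by independent uniform variables.

Both steps are equalities when $(g_N,V_N)$ has the law of $(-U_1,U_d)$. The bound is therefore the probability that $U_d>\epsilon$ in the run with the smallest $U_1$. This is the stated expression, since $1-U_1$ and $(1-U_d)/(1-U_1)$ are independent and distributed as $Y_1$ and $Y$. Tightness follows from Theorem 3.

(ii) By Theorem 2(ii),
$$\Pr\{g_N\le y,\ V_N>\epsilon\}\ge\Phi_c(\epsilon;d,N)-\Gamma(\bar F(y),\epsilon),$$
again with equality for $(-U_1,U_d)$. The $\bar F(g^i)$ are now exactly uniform, and the same conditioning applies. $\Box$

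Under the hypotheses of (ii), let $V^+$ and $V^-$ be the risks of the most expensive and the cheapest run. Integrating the two bounds gives
$$\mathbb EV^+\le\frac{M(d-1)+1}{MN+1},\qquad\mathbb EV^-\ge1-\frac{N-d+1}{N}\prod_{i=1}^M\frac{iN}{iN+1}. \tag{14}$$
For large $N$, the second bound is asymptotic to $(d-1+\sum_{i\le M}1/i)/N$. Choosing the cheapest run thus inflates the risk in every such program.

### C. Observed complexity and non-convex programs

The bound $V_N\le U_d$ is loose when few samples determine the solution. Let $s_N$ be the smallest size of a subsample that yields the same optimizer $x_N$. Calafiore [6, Theorem 1] proved that, for nondecreasing thresholds $\epsilon_k$, the worst-case probability of $V_N>\epsilon_{s_N}$ is the probability that $U_{k+1}>\epsilon_k$ for some $k$. This bound also survives conditioning, and convexity is not needed.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold. For all $N\ge1$, $y\in\mathbb R$ and $\epsilon_0,\dots,\epsilon_{N-1}\in(0,1]$,*
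$$\Pr\{g_N\ge y,\ s_N<N,\ V_N>\epsilon_{s_N}\}\le\Pr\{g_N\ge y\}\cdot\Pr\{U_{k+1}>\epsilon_k\text{ for some }k<N\}.$$

Proof: Fix a population of $n\ge N$ samples. For $S\subseteq[n]$, let $J(S)$, $x(S)$ and $s(S)$ be the value, the optimizer and the complexity. Let $W(S)\subseteq[n]$ index the constraints violated by $x(S)$. Put $a_k=\lfloor n\epsilon_k\rfloor$, and consider three families of $N$-element sets:
$$\mathcal U=\{S:J(S)\ge y\},\qquad\mathcal B=\{S\in\mathcal U:s(S)<N,\ |W(S)|\ge a_{s(S)}\},$$
$$\mathcal Z=\{C:|C\cap[a_k]|\le k\text{ for some }k<N\}.$$

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and let $o_1,\dots,o_n$ be a uniformly random orthonormal basis. Their wedge products $e_S$ and $o_C$ form two orthonormal bases of $\bigwedge^N\mathbb R^n$. Put
$$I=\operatorname{span}\{e_S:S\in\mathcal U\},\qquad Z=\operatorname{span}\{o_C:C\in\mathcal Z\}.$$

Take $S\in\mathcal B$, and choose $B\subseteq S$ of size $k=s(S)$ with $x(B)=x(S)$. Since $|W(S)|\ge a_k$, the vectors $e_w$, $w\in W(S)$, and $o_i$, $i>a_k$, almost surely span $\mathbb R^n$. So for each $j\in S\setminus B$ there is $\tilde e_j\in\operatorname{span}\{o_i:i>a_k\}$ with $\tilde e_j-e_j\in\operatorname{span}\{e_w:w\in W(S)\}$. Define
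$$z_S=e_B\wedge\bigwedge_{j\in S\setminus B}\tilde e_j.$$
At most $k$ of its factors involve $o_1,\dots,o_{a_k}$, so $z_S\in Z$.

In the standard basis, $z_S$ equals $\pm e_S$ plus multiples of vectors $e_{S'}$, where $S'$ contains $B$ and meets $W(S)$. For such $S'$, the point $x(S')$ is feasible for $B$ and differs from $x(B)$. It therefore comes strictly after $x(S)$ in the order on $X$. Hence $z_S\in I$, and the vectors $z_S$, $S\in\mathcal B$, are linearly independent by triangularity.

With $P_I$ and $P_Z$ denoting the orthogonal projections, we obtain
$$|\mathcal B|\le\dim(I\cap Z)\le\operatorname{tr}(P_IP_Z)=\sum_{S\in\mathcal U}\sum_{C\in\mathcal Z}\langle e_S,o_C\rangle^2.$$
By symmetry, each term has expectation $1/\binom nN$. Hence $|\mathcal B|\le|\mathcal U||\mathcal Z|/\binom nN$.

We pass to the limit as in [6]. Dividing by $\binom nN$ and averaging over the population gives
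$$\Pr\{[N]\in\mathcal B\}\le\Pr\{g_N\ge y\}\,|\mathcal Z|\Big/\binom nN.$$
As $n\to\infty$, the last ratio tends to $\Pr\{U_{k+1}>\epsilon_k\text{ for some }k<N\}$. Also $|W([N])|/n\to V_N$ almost surely. Fatou's lemma completes the proof. $\Box$

## V. An illustrative example

We return to the example of [10], with the box enlarged so that it never restricts the optimizer:
$$\min_{x\in[-\sqrt2,\sqrt2]^2}x_2\quad\text{s.t. }|x_1+b^\top\delta|\le x_2.$$
Here $b=(1,1)^\top$ and $\delta$ is uniform on the unit circle. The program is fully supported, with $d=2$.

Write $b^\top\delta_i=\sqrt2\cos(\pi\zeta_i)$, where $\zeta_i$ is uniform on $(0,1)$. Put $S_1=\min_i\zeta_i$ and $S_2=1-\max_i\zeta_i$. The value is half the range of the numbers $b^\top\delta_i$, so
$$V_N=S_1+S_2,\qquad g_N=\sqrt2\,\cos\frac{\pi(S_1-S_2)}2\,\cos\frac{\pi(S_1+S_2)}2.$$
The sum $S_1+S_2$ has the law of $U_2$. Given that it equals $v$, the variable $|S_1-S_2|$ is uniform on $(0,v)$. The profile is therefore
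$$\psi(u,v)=\sqrt2\,\cos\frac{\pi u}2\,\cos\frac{\pi v}2.$$

For a given risk $v$, the cost is least when all the violated mass lies on one side. This gives $J_{cc}(v)=\sqrt2\cos^2(\pi v/2)$, which is the two-step bound computed in [10]. Thus
$$\psi(u,v)=\sqrt{J_{cc}(u)\,J_{cc}(v)},$$
the geometric mean of the two bounds in Theorem 2(iii).

For $N=100$, a single run has mean risk $2/101\approx0.0198$. By (14), the most expensive of ten runs has mean risk at most $0.0110$, and the cheapest has mean risk at least $0.0385$. The same two figures apply to every fully supported program in two variables whose value has no atoms.

## VI. Conclusions

We have shown that the objective value of a convex scenario program is distributed as a monotone function of two uniform order statistics, the second of which dominates the risk. This function is essentially unique, serves all sample sizes $N\ge d$, and lies between two chance-constrained values. Up to limits, it is otherwise arbitrary.

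As a consequence, the dimension-based risk bound remains valid conditionally on near-optimality, and we have found its tight joint form. A separate argument gives a conditional version of the complexity-based bound without convexity. We leave open which profiles are realized exactly by a single convex program.
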